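# Attenuation in the Exponent: Nonparametric Instrumental Variable Regression with a Noisy Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Instruments remove the bias from classical measurement error in linear models, but generally not in nonlinear ones. We ask what happens to average elasticities and other average responses in nonparametric instrumental variables (NPIV) regression when independent noise of unknown distribution is added to an endogenous treatment. Whenever the usual debiasing weight exists, noise changes neither that weight nor the average response it identifies. This holds even though the noisy NPIV equation may have no solution, and completeness alone does not give the same conclusion. We then find the exact cost of the noise. For structural functions of bounded variation, Gaussian noise of unknown variance $\sigma^2$, and a first stage with a Gaussian component of unknown variance $v$, the minimax rate is
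$$\frac{1}{\log n}\left(\frac{\log\log n}{n}\right)^{\rho/2},\qquad \rho=\frac{v}{v+\sigma^2}.$$
The reliability ratio $\rho$ thus attenuates the exponent of the rate and leaves the estimand intact. A single confidence interval attains this length for every $\rho$, and it has finite-sample coverage under every noise distribution.

## 1 Introduction

Prices, income and schooling are often both endogenous and mismeasured. Two-stage least squares handles the two problems at once in a linear model. With a nonlinear structural function, measurement error no longer enters additively, and the usual instrumental variable estimators are inconsistent (Amemiya, 1985). Nonparametric corrections typically require the error distribution, a second measurement, or an exogenous true treatment.

Our question comes from an experiment in Bruns-Smith (2025, Section 7.3). That paper estimates an average price elasticity by debiased NPIV with tree ensembles, for a demand function that jumps at whole-dollar prices. It then adds Gaussian noise to log prices, and finds that both the elasticity and its standard error shrink. The interpretation offered is that noise produces a smoothed and better-identified estimand. We ask: *what does debiased NPIV estimate after noise is added to the treatment, and how accurately can the original elasticity be recovered?*

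The first part has a short answer. The noisy problem has exactly the same debiasing weights as the original one, so the debiased estimand does not move. The structural function is deconvolved, not smoothed. Average responses are therefore identified under classical measurement error of unknown law, using only the instruments already needed for endogeneity.

The second part is harder. A function with a jump has no Gaussian deconvolution, so the noisy NPIV equation may have no solution. Debiased estimation then lacks one of its two nuisance functions. We instead choose weights on the instruments to balance the noisy treatment, and average the outcomes with those weights. The procedure estimates neither the structural function nor the noise distribution.

Our main result, Theorem 2, gives the minimax rate up to constants and shows that this procedure attains it. For an additive Gaussian first stage, the quantity $\rho$ in the abstract is
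$$\rho=\frac{\operatorname{Var}(\text{true treatment}\mid\text{instruments})}{\operatorname{Var}(\text{observed treatment}\mid\text{instruments})}.$$
The rate is polynomial although the noise is Gaussian and the structural function may be discontinuous. More first-stage noise raises the exponent, even as it makes the structural function harder to recover. The iterated logarithm is the exact price of not knowing the variances. Theorem 3 shows that the exponent $\rho/2$ also binds at one fixed distribution with a single jump.

Section 2 sets up the model and reviews earlier work. Section 3 gives the invariance result and the estimator, and Section 4 gives the confidence interval. Section 5 states the guarantees. Section 6 returns to the perturbation experiment, and Section 7 closes with limitations.

## 2 Problem Setup

We use the NPIV model of Newey and Powell (2003), with a scalar treatment $D$, other regressors $X$, and instruments $Z$ that include any exogenous components of $X$:
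$$Y=f_0(D,X)+\epsilon,\qquad \mathbb E[\epsilon\mid Z]=0. \tag{1}$$
The function $f_0$ is bounded. We observe $n$ independent copies of $(Y,W,X,Z)$, where
$$W=D+\eta,\qquad \eta\text{ is independent of }(D,X,Z). \tag{2}$$
The noise may be dependent on $\epsilon$. Its characteristic function $\kappa(\omega)=\mathbb E[e^{i\omega\eta}]$ is unknown.

The estimand is an *average response*,
$$\theta_0=\mathbb E[m(f_0;D,X)],\qquad m(h;d,x)=\int h(d+t,x)\,M(dt),$$
where $M$ is a known signed measure, scaled to have total variation at most one. Up to scale, this includes the impulse response $h(d+1,x)-h(d,x)$. It also includes the symmetric difference $h(d+t,x)-h(d-t,x)$, which Bruns-Smith (2025) uses to compute elasticities.

A *debiasing weight* is a function $q_0\in L_2(Z)$ such that
$$\mathbb E[q_0(Z)h(D,X)]=\mathbb E[m(h;D,X)]\quad\text{for all bounded measurable }h. \tag{3}$$
Equivalently, $\mathbb E[q_0(Z)\mid D,X]$ is the Riesz representer of the functional. Existence of $q_0$ is the standard condition behind root-$n$ inference without noise (Severini and Tripathi, 2012). It implies $\theta_0=\mathbb E[q_0(Z)Y]$.

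**Example 1** (Additive First Stage). Let $X$ be exogenous and $D=S+U$, where $S$ is a function of $Z$ and $U$ is independent of $Z$. Suppose $S$ has a positive density $p(s\mid x)$ given $X$. Then
$$q_0(Z)=\frac{\int p(S-t\mid X)\,M(dt)}{p(S\mid X)}$$
satisfies (3) if it is square integrable, as one sees by conditioning on $U$. The weight does not depend on the law of $U$. It is bounded if $M$ has compact support and $\log p$ is uniformly Lipschitz in $s$. Our results do not require additivity.

### 2.1 Previous Approaches to Mismeasured Treatments

Table 1 lists the closest work. The first five rows recover richer targets than ours, using more information or an exogenous treatment.

**Table 1: Nonparametric Methods with a Mismeasured Treatment**

| Reference | Target | True treatment endogenous? | Information used |
|---|---|---|---|
| Schennach (2007) | Regression function | No | Instrument, additive first stage |
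| Hu and Schennach (2008) | Conditional law | No | Instrument, injectivity conditions |
| Song et al. (2015) | Conditional marginal effects | Yes | Second measurement |
| Adusumilli and Otsu (2018) | Structural function | Yes | Instrument, known or estimated error law |
| Zhu et al. (2022) | Structural function | Yes | Instrument, second measurement |
| Dong et al. (2021) | Density-weighted average derivative | No | Known or estimated error law |
| This work | Average response | Yes | Instrument satisfying (3) |

Dong et al. (2021) obtain root-$n$ rates under their smoothness conditions. In our model that rate is impossible even when the error law is known.

Debiased NPIV inference assumes that the structural equation has a solution (Bennett et al., 2022; Chernozhukov et al., 2023). Shen et al. (2026) weaken this to a least-squares solution. Remark 1 shows that both assumptions can fail here. Graham and Rotnitzky (2026) show that Wald intervals can undercover locally even when solutions exist.

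Several of our ingredients are classical:

- The identity behind Proposition 1 is an instrumented version of the formula for the score of a convolution (Stam, 1959).
- With an additive first stage, the derivative ratio in Schennach et al. (2012) already gives average marginal effects from conditional means, which centered noise does not affect.
- Estimating a functional through (3) follows Santos (2011), and our interval inverts a test in the manner of Anderson and Rubin (1949).
- The exponent reflects the Hölder stability of the backward heat equation (John, 1960). Similar exponents arise in deconvolution of supersmooth densities with *known* noise (Pensky and Vidakovic, 1999; Butucea and Comte, 2009).
- Mixing over scales to obtain an iterated logarithm follows Spokoiny (1996).

To our knowledge, the identification results for a general first stage and the rates in Section 5 are new.

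## 3 Two-Stage Balancing

### 3.1 What Noise Changes

**Proposition 1** (Invariance). *Assume (1) and (2).*

1. *Every solution of (3) also solves (3) with $W$ in place of $D$. If $\{\omega:\kappa(\omega)\ne0\}$ is dense, the converse holds. In that case $\theta_0$ is identified whenever a debiasing weight exists.*
2. *If $\tilde f\in L_2(W,X)$ solves $\mathbb E[Y-\tilde f(W,X)\mid Z]=0$, then $\bar f(d,x)=\mathbb E[\tilde f(d+\eta,x)]$ solves $\mathbb E[Y-\bar f(D,X)\mid Z]=0$.*
3. *Suppose also that $q_0$ exists and $\mathbb E\int\tilde f(W+t,X)^2\,|M|(dt)<\infty$. Then $\mathbb E[m(\tilde f;W,X)]=\theta_0$. If moreover $\eta$ is independent of $(Y,D,X,Z)$, then*
$$\operatorname{Var}\big[m(\tilde f;W,X)+q_0(Z)\{Y-\tilde f(W,X)\}\big]\ \ge\ \operatorname{Var}\big[m(\bar f;D,X)+q_0(Z)\{Y-\bar f(D,X)\}\big].$$

*Proof.* For bounded $h$, let $\bar h(d,x)=\mathbb E[h(d+\eta,x)]$. Shifts commute with averaging over $\eta$, so for every $q\in L_2(Z)$,
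$$\mathbb E[q(Z)h(W,X)-m(h;W,X)]=\mathbb E[q(Z)\bar h(D,X)-m(\bar h;D,X)].$$
This gives the first claim. For the converse, take $h(d,x)=e^{i\omega d}r(x)$ with $r$ bounded, so that $\bar h=\kappa(\omega)h$. Then (3) holds for these $h$ on a dense set of $\omega$, and by continuity for all $\omega$. Fourier uniqueness and a monotone class argument extend it to all bounded $h$. Thus $\theta_0=\mathbb E[q(Z)Y]$ for any solution $q$ of the observable equation.

Part 2 follows by conditioning on $(D,X,Z)$. For part 3, apply part 1 to truncations of $\tilde f$. Dominated convergence gives $\mathbb E[m(\tilde f;W,X)]=\mathbb E[q_0\tilde f]=\mathbb E[q_0Y]=\theta_0$. The second score is the conditional expectation of the first given $(Y,D,X,Z)$, which proves the variance inequality. □

**Remark 1** (No Solution). Suppose there is no $X$, the noise is Gaussian, and the noiseless equation has a unique solution in $L_2(D)$. Any $\tilde f$ must then satisfy $\bar f=f_0$ almost surely. A Gaussian convolution is continuous in the interior of the interval on which it converges absolutely. So no $\tilde f$ exists if $f_0$ jumps at a point near which $D$ has positive density.

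There is no least-squares solution either. The Fourier argument above shows that $\mathbb E[q(Z)\mid W]=0$ if and only if $\mathbb E[q(Z)\mid D]=0$. The noisy and noiseless conditional expectation operators therefore have ranges with the same closure, so a least-squares solution would be exact.

Without noise, completeness identifies $\theta_0$, and the weight $q_0$ matters only for the rate. With noise, this is no longer so.

**Proposition 2** (Completeness Is Not Enough). *Let $m(h;d)=\{h(d+1)-h(d-1)\}/2$. There are two models satisfying (1) and (2) with the same law of $(Y,W,Z)$ and different values of $\theta_0$. In both, the noise is symmetric with finite variance and $\kappa>0$. In both, $\mathbb E[h(D)\mid Z]=0$ implies $h(D)=0$ for every bounded $h$.*

The proof is in Appendix A.

### 3.2 The Estimator

Proposition 1 suggests working with the weight alone. Fix a class $\mathcal Q$ of functions of $Z$, and a class $\mathcal R$ of functions of $X$ that contains the constant 1. Define the signed measure
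$$\nu_{q,r}(A)=\mathbb E\Big[r(X)\Big\{q(Z)\mathbf 1_A(W)-\int\mathbf 1_A(W+t)\,M(dt)\Big\}\Big].$$
It vanishes at $q=q_0$ under every noise law. Let $\hat\nu_{q,r}$ be the same expression with the sample average $\hat{\mathbb E}_n$ in place of $\mathbb E$.

Write $\mathcal F\nu(\omega)=\int e^{i\omega u}\nu(du)$ and $\|\nu\|_{\rm KS}=\sup_u|\nu((u,\infty))|$. We measure imbalance by
$$I_n(q)=\sup_{r\in\mathcal R}\|\hat\nu_{q,r}\|_*,\qquad 
\|\nu\|_*=\max\Big\{\|\nu\|_{\rm KS},\ \sup_{j\ge1}\frac1{\ell_j}\int_j^{j+1}|\mathcal F\nu(\sqrt s)|\,ds\Big\}.$$
The bands $j\le\omega^2\le j+1$ are chosen so that a Gaussian characteristic function changes by a constant factor across each one.

The constants $\ell_j\ge1$ must satisfy $\sum_je^{-3\ell_j^2}\le1/2$. Our default is $\ell_j^2=\log(e+j)$. The choice $\ell_j^2=\log(e+|j-J|)$ also qualifies, and we call it *centered at $J$*.

**Stage 1 (Balancing):** Without using the outcomes, find $\hat q\in\mathcal Q$ with $I_n(\hat q)\le\inf_{q\in\mathcal Q}I_n(q)+1/n$.

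**Stage 2 (Weighting):** Report $\hat\theta=\hat{\mathbb E}_n[\hat q(Z)Y]$.

Stage 1 is a convex problem when $\mathcal Q$ is convex. Both stages use the same sample.

## 4 Confidence Intervals without a Structural Solution

Let $\mathcal A=\{qr:q\in\mathcal Q,\ r\in\mathcal R\}\cup\mathcal R$. Let $\mathfrak R_n$ be a known bound on its Rademacher complexity. That is, for all points $o_1,\dots,o_n$ and independent random signs $\xi_i$,
$$\mathbb E\sup_{g\in\mathcal A}\Big|\frac1n\sum_{i=1}^n\xi_ig(o_i)\Big|\le\mathfrak R_n .$$
For a level $a\in(0,1)$, define
$$\delta_n=8\mathfrak R_n+\sqrt{8\{3+\log(1/a)\}/n},\qquad \mathcal Q_n=\{q\in\mathcal Q:I_n(q)\le\delta_n\}.$$
The interval collects the estimates from all weights that pass this balance test:
$$C_n=\Big[\inf_{q\in\mathcal Q_n}\hat{\mathbb E}_n[qY]-\delta_n,\ \ \sup_{q\in\mathcal Q_n}\hat{\mathbb E}_n[qY]+\delta_n\Big].$$
It is empty if $\mathcal Q_n$ is empty. We write $|C_n|$ for its length.

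## 5 Theoretical Guarantees

We first give a bound for arbitrary noise, then derive the minimax rate. Appendix B proves the upper bounds and Appendix C the lower bounds.

**Notation:** For $f:\mathbb R\to\mathbb R$, let $\|f\|_{\rm BV}$ be $|f(-\infty)|$ plus the total variation of $f$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. We assume the usual measurability of suprema and of $\hat q$.

### 5.1 Function Classes

**Assumption 1** (Weights). *The outcome $Y$ and all functions in $\mathcal Q$ and $\mathcal R$ are bounded by 1 in absolute value. Some $q_0\in\mathcal Q$ satisfies (3).*

**Assumption 2** (Structural Function). *$f_0(d,x)=\sum_kr_k(x)f_k(d)$, where $r_k\in\mathcal R$ and $\sum_k\|f_k\|_{\rm BV}\le L$.*

Assumption 1 corresponds to the boundedness and realizability conditions for the debiasing step in Bruns-Smith (2025). The procedure does not use $L$.

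**Example 2** (Tree Ensembles). Let $\mathcal R$ be the indicators of rectangles. Every tree ensemble in $(d,x)$ satisfies Assumption 2, with $L$ equal to twice the sum of its absolute leaf values. Let $\mathcal Q$ be the convex hull of trees with a fixed number of leaves and values in $[-1,1]$. Then $\mathcal A$ lies in a multiple of the symmetric convex hull of a VC class, so $\mathfrak R_n\lesssim n^{-1/2}$.

### 5.2 Arbitrary Noise

The smoothness of the first stage enters through
$$\tau(\omega)=\mathbb E\big|\mathbb E[e^{i\omega D}\mid X,Z]\big|.$$
Let $\tau_j$ be the supremum of $\tau$, and $\kappa_j$ the infimum of $|\kappa|$, over $j\le\omega^2\le j+1$. Define the largest bias of a nearly balancing weight:
$$\Omega(x)=\sup\Big\{|\mathbb E[qY]-\theta_0|:\ q\in\mathcal Q,\ \sup_{r\in\mathcal R}\|\nu_{q,r}\|_*\le x\Big\}.$$

**Theorem 1** (Coverage and Error Bound). *Under Assumption 1, for every $n$ and every noise law, with probability at least $1-a$,*
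$$\theta_0\in C_n\qquad\text{and}\qquad \max\{|\hat\theta-\theta_0|,\ |C_n|/2\}\le2\delta_n+\Omega(3\delta_n).$$
*If Assumption 2 also holds, then:*

1. *If $\{\kappa\ne0\}$ is dense, then $\Omega(x)\to0$ as $x\to0$.*
2. *If $\eta$ has finite variance and $\kappa$ has no zeros, then*
$$\Omega(x)\le L\Big[C_\eta x+\sum_{j\ge1}\frac1j\min\Big\{\tau_j,\frac{x\ell_j}{\kappa_j}\Big\}\Big]. \tag{4}$$
*The constant $C_\eta$ depends only on an upper bound for $\operatorname{Var}(\eta)$ and a lower bound for $|\kappa|$ on $[-2,2]$.*

When $\mathfrak R_n\to0$, part 1 gives consistency with no smoothness of the first stage. It allows $D$ to have atoms at the jumps of $f_0$.

### 5.3 The Minimax Rate

Fix $\rho\in(0,1)$ and $0<T_0\le T_1<\infty$.

**Assumption 3** (Reliability). *For some $T\in[T_0,T_1]$, with $v=\rho T$ and $\sigma^2=(1-\rho)T$,*
$$\tau(\omega)\le e^{-v\omega^2/2}\quad\text{and}\quad|\kappa(\omega)|\ge e^{-\sigma^2\omega^2/2}\quad\text{for all }\omega.$$

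The first inequality holds if $D=S+V$ with $V\sim\mathcal N(0,v)$ independent of $(S,X,Z)$. The dependence among $S$, $X$ and $Z$ is unrestricted. By the Lévy–Khintchine formula, the second holds for every infinitely divisible noise with variance at most $\sigma^2$. By Jensen's inequality, it also holds for normal scale mixtures with variance at most $\sigma^2$.

Let $\mathcal P(\rho,T_0,T_1)$ be the set of models satisfying (1), (2) and Assumptions 1–3, for fixed $\mathcal Q$, $\mathcal R$ and $L>0$. Define
$$r_n=\frac{y_n^{\rho}}{\log n},\qquad y_n=\begin{cases}\sqrt{(\log\log n)/n}&\text{if }T_0<T_1,\\ 1/\sqrt n&\text{if }T_0=T_1.\end{cases}$$

**Theorem 2** (Minimax Rate). *Fix $a\le1/4$. There are constants $c,C>0$ such that the following hold for all large $n$.*

1. *Suppose $\mathfrak R_n\lesssim n^{-1/2}$. Use the default $\ell_j$ if $T_0<T_1$, and center them at $\lfloor(\log n)/T_0\rfloor$ otherwise. Then*
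$$\inf_{P\in\mathcal P(\rho,T_0,T_1)}P\big(\theta_0\in C_n,\ \ |C_n|\le Cr_n,\ \ |\hat\theta-\theta_0|\le Cr_n\big)\ge1-a.$$
2. *Suppose $M\ne0$ has compact support and total mass zero. Suppose also that, for some $c_0>0$ and four instrument values, every function from those values to $[-2c_0,2c_0]$ extends to a member of $\mathcal Q$. Then, already without $X$,*
$$\inf_{\tilde\theta}\ \sup_{P\in\mathcal P(\rho,T_0,T_1)}P\big(|\tilde\theta-\theta_0|\ge cr_n\big)\ge\frac13 .$$
*Every interval with coverage $1-a$ over this class has length at least $cr_n$ with probability at least $1/3$ under some member of the class. Both lower bounds hold with the noise restricted to be Gaussian.*

**Remark 2.** The default procedure does not use $\rho$, $T_0$, $T_1$ or $L$. It is therefore rate-optimal over all classes with $T_0<T_1$ at once, and it keeps its coverage outside all of them.

**Remark 3.** When $T_0=T_1$, the lower bound holds with the noise law known exactly. So knowing that law, for instance from a validation sample, improves the minimax rate only by the factor $(\log\log n)^{\rho/2}$.

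### 5.4 A Fixed Design with One Jump

The least favorable models in Theorem 2 change with $n$. The same exponent also binds at a single distribution.

Let $Z$ and $U$ be standard Cauchy, with density $p_C$. Let $V\sim\mathcal N(0,\rho T)$ and $\eta\sim\mathcal N(0,(1-\rho)T)$, with all four variables independent. Set
$$D=Z+U+V,\qquad f_0(d)=\tfrac12\mathbf 1\{d>0\}.$$
Let $Y\in\{-1,1\}$ satisfy (1) and $|\mathbb E[Y\mid W,Z]|\le1/2$. For example, $Y$ may have mean $f_0(D)$ given all the other variables. Call this model $P_*$. By Example 1, $q_*=(M*p_C)/p_C$ is a debiasing weight.

**Theorem 3** (Lower Bound at a Fixed Distribution). *Let $M$ be as in Theorem 2(2) and let $L\ge1$. Suppose that, for some $c_0>0$, $\mathcal Q$ contains $q_*+h$ for every continuous $h$ with $\|h\|_{\rm BV}\le c_0$. There is a constant $C$ such that any intervals $\tilde C_n$ with coverage $1-a$ over $\mathcal P(\rho,T,T)$ satisfy*
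$$\liminf_{n\to\infty}\ P_*\Big(|\tilde C_n|\ge n^{-\rho/2}e^{-C\sqrt{\log n}}\Big)\ge1-2a.$$

After rescaling $M$, one can take $\mathcal Q$ to be the right-continuous functions with $\|q\|_{\rm BV}\le1$. Theorem 2(1) then applies as well, so the optimal length at $P_*$ is $n^{-\rho/2+o(1)}$.

## 6 Application: The Perturbation Experiment

Proposition 1 has two consequences for the experiment in Bruns-Smith (2025).

First, suppose a debiasing weight exists for the original prices. Gaussian noise leaves the set of such weights unchanged. With any of them and any bounded working function $h$, the debiased score $m(h)+q_0(Y-h)$ has mean $\theta_0$. This is true whether it is evaluated at noisy or clean prices. A systematic change in the estimate must then come from fitted weights that do not solve their moment equation, for example because of regularization.

Second, suppose no debiasing weight exists. This can happen when bunched prices are shifted to points that carry no mass. Proposition 1 shows that Gaussian noise cannot create one.

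In either case, the smaller standard errors under noise are not evidence of a better-behaved population debiasing problem. The experiment does show that the fitted elasticity depends on fine price variation. We have not reanalyzed the data.

## 7 Conclusion

When a debiasing weight exists, instruments correct classical measurement error for nonparametric average responses, as they do for linear coefficients. The cost is in precision. In the Gaussian case, the exponent $1/2$ is multiplied by the reliability ratio, and this rate is attained without knowing the noise law or the first stage.

Our rates concern finite differences and other finite measures $M$, not exact derivatives. They require a bounded weight, which is a substantive overlap condition even without noise. We do not claim that (4) is sharp when $\tau$ or $\kappa$ decays polynomially. The constants in $\delta_n$ are conservative, and efficient computation for large tree classes remains to be studied.

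## References

Adusumilli, K. and T. Otsu (2018): "Nonparametric instrumental regression with errors in variables," *Econometric Theory*, 34.

Amemiya, Y. (1985): "Instrumental variable estimator for the nonlinear errors-in-variables model," *Journal of Econometrics*, 28.

Anderson, T. W. and H. Rubin (1949): "Estimation of the parameters of a single equation in a complete system of stochastic equations," *Annals of Mathematical Statistics*, 20.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2022): "Inference on strongly identified functionals of weakly identified functions," arXiv:2208.08291.

Bruns-Smith, D. (2025): "Two-stage machine learning for nonparametric instrumental variable regression," working paper, Stanford University.

Butucea, C. and F. Comte (2009): "Adaptive estimation of linear functionals in the convolution model and applications," *Bernoulli*, 15.

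Chernozhukov, V., W. K. Newey, and R. Singh (2023): "A simple and general debiased machine learning theorem with finite-sample guarantees," *Biometrika*, 110.

Dong, H., T. Otsu, and L. Taylor (2021): "Average derivative estimation under measurement error," *Econometric Theory*, 37.

Graham, E. and A. Rotnitzky (2026): "On local inference for functionals of ill-posed inverse problems," arXiv:2610.19350.

Hu, Y. and S. M. Schennach (2008): "Instrumental variable treatment of nonclassical measurement error models," *Econometrica*, 76.

John, F. (1960): "Continuous dependence on data for solutions of partial differential equations with a prescribed bound," *Communications on Pure and Applied Mathematics*, 13.

Ledoux, M. and M. Talagrand (1991): *Probability in Banach Spaces*, Springer.

Newey, W. K. and J. L. Powell (2003): "Instrumental variable estimation of nonparametric models," *Econometrica*, 71.

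Pensky, M. and B. Vidakovic (1999): "Adaptive wavelet estimator for nonparametric density deconvolution," *Annals of Statistics*, 27.

Santos, A. (2011): "Instrumental variable methods for recovering continuous linear functionals," *Journal of Econometrics*, 161.

Schennach, S. M. (2007): "Instrumental variable estimation of nonlinear errors-in-variables models," *Econometrica*, 75.

Schennach, S. M., H. White, and K. Chalak (2012): "Local indirect least squares and average marginal effects in nonseparable structural systems," *Journal of Econometrics*, 166.

Severini, T. A. and G. Tripathi (2012): "Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors," *Journal of Econometrics*, 170.

Shen, Z., N. Kallus, D. Meunier, H. Zenati, A. Gretton, and A. Bibaut (2026): "Nonparametric instrumental variable analysis without structural equations: Debiased inference on functionals of inverse problems with no solutions," arXiv:2604.24660.

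Song, S., S. M. Schennach, and H. White (2015): "Estimating nonseparable models with mismeasured endogenous variables," *Quantitative Economics*, 6.

Spokoiny, V. G. (1996): "Adaptive hypothesis testing using wavelets," *Annals of Statistics*, 24.

Stam, A. J. (1959): "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, 2.

Zhu, Y., L. Gultchin, A. Gretton, M. Kusner, and R. Silva (2022): "Causal inference with treatment measurement error: A nonparametric instrumental variable approach," arXiv:2206.09186.

## A Proof of Proposition 2

Let $\eta_1,\eta_2$ be independent, with characteristic functions
$$\kappa^{(1)}(\omega)=\tfrac12\Big(\frac{\sin\omega}{\omega}\Big)^2+\tfrac12e^{-\omega^2},\qquad\kappa^{(2)}(\omega)=e^{-\omega^2/2}.$$
Both have densities. With $\omega_k=k\pi/2$ for $k\ge1$, define
$$f_1(s)=\sum_{k\text{ even}}2^{-k}\sin\omega_ks,\qquad f_2(s)=-\sum_{k\text{ odd}}2^{-k}\sin\omega_ks,$$
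and let $u(s)=\mathbb E[f_1(s+\eta_2)-f_2(s+\eta_1)]$. The coefficient of $\sin\omega_ks$ in $u$ is $2^{-k}\kappa^{(2)}(\omega_k)$ for even $k$, and $2^{-k}\kappa^{(1)}(\omega_k)$ for odd $k$.

**The instrument.** Let $Z=(s_1,s_2)$ have a positive density on $\{u\ge0\}\times\{u<0\}$. Given $Z$, let $S\in\{s_1,s_2\}$ have the unique law with $\mathbb E[u(S)\mid Z]=0$. Take $(S,Z)$ independent of $(\eta_1,\eta_2)$.

For bounded $g$, the condition $\mathbb E[g(S)\mid Z]=0$ says that $g(s_1)u(s_2)=g(s_2)u(s_1)$ for almost all pairs. By Fubini's theorem, $g$ is then a multiple of $u$ almost everywhere. The function $m(u;\cdot)$ is even and nonzero, while $u$ is odd. Hence $\mathbb E[m(u;S)\mid Z]$ is not almost everywhere zero, and we can choose the density of $Z$ so that $\mathbb E[m(u;S)]\ne0$.

**The two models.** Model 1 has treatment $S+\eta_2$, noise $\eta_1$ and structural function $f_1$. Model 2 has treatment $S+\eta_1$, noise $\eta_2$ and structural function $f_2$. They share the same $W$. Their reduced forms agree because $\mathbb E[u(S)\mid Z]=0$, and we let $Y$ equal this common reduced form. Their average responses differ by $\mathbb E[m(u;S)]\ne0$.

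**Completeness.** In model 1, suppose $h$ is bounded and $\mathbb E[h(S+\eta_2)\mid Z]=0$. Then $\bar h(s)=\mathbb E[h(s+\eta_2)]$ equals $\beta u(s)$ for some $\beta$. A change of variables and dominated convergence give
$$\limsup_{R\to\infty}\Big|\frac1{2R}\int_{-R}^R\bar h(s)e^{i\omega s}ds\Big|\le\|h\|_\infty\,\kappa^{(2)}(\omega).$$
For odd $k$, this yields $|\beta|2^{-k-1}\kappa^{(1)}(\omega_k)\le\|h\|_\infty\kappa^{(2)}(\omega_k)$. Since $\kappa^{(1)}(\omega_k)\ge1/(2\omega_k^2)$ for odd $k$, letting $k\to\infty$ forces $\beta=0$.

Wiener's Tauberian theorem says that a bounded function vanishes almost everywhere if it is annihilated by convolution with an integrable function whose Fourier transform has no zeros. Hence $h=0$. Model 2 is handled in the same way using even $k$, where $\kappa^{(1)}(\omega_k)=e^{-\omega_k^2}/2$. □

## B Proofs of the Upper Bounds

### B.1 Concentration Lemma

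**Lemma 1.** *Under Assumption 1, with probability at least $1-a$,*
$$\sup_{q,r}\|\hat\nu_{q,r}-\nu_{q,r}\|_*\le\delta_n\qquad\text{and}\qquad\sup_q|(\hat{\mathbb E}_n-\mathbb E)[qY]|\le\delta_n .$$

*Proof.* Let $G_{-1}$ be the second supremum. Let $G_0=\sup_{q,r}\|\hat\nu_{q,r}-\nu_{q,r}\|_{\rm KS}$, and for $j\ge1$ let
$$G_j=\sup_{q,r}\int_j^{j+1}|\mathcal F(\hat\nu_{q,r}-\nu_{q,r})(\sqrt s)|\,ds .$$
We use three standard facts about expected suprema (Ledoux and Talagrand, 1991):

- Symmetrization costs a factor of 2.
- Multiplying the terms of a Rademacher sum by fixed numbers in $[-1,1]$ costs nothing.
- Maximizing over its partial sums costs a factor of 2, by Lévy's inequality.

The first two facts give $\mathbb EG_{-1}\le2\mathfrak R_n$. Treating real and imaginary parts separately, they also give, for each $\omega$,
$$\mathbb E\sup_{g\in\mathcal A}|(\hat{\mathbb E}_n-\mathbb E)[ge^{i\omega W}]|\le4\mathfrak R_n .$$
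After ordering the sample by $W$, the first and third facts give
$$\mathbb E\sup_{g\in\mathcal A,\,u\in\mathbb R}|(\hat{\mathbb E}_n-\mathbb E)[g\mathbf 1\{W>u\}]|\le4\mathfrak R_n .$$
The measure $\nu_{q,r}$ has two terms, and $|M|(\mathbb R)\le1$. Hence $\mathbb EG_j\le8\mathfrak R_n$ for all $j\ge-1$.

Replacing one observation changes each $G_j$ by at most $4/n$. McDiarmid's inequality gives $P(G_j>\mathbb EG_j+x)\le e^{-nx^2/8}$. With $\ell_{-1}=\ell_0=1$, it follows that
$$P(G_j>\ell_j\delta_n)\le\exp[-\ell_j^2\{3+\log(1/a)\}]\le ae^{-3\ell_j^2}.$$
These bounds sum to at most $a(2e^{-3}+1/2)<a$. □

### B.2 Proof of Theorem 1

Work on the event of Lemma 1. Proposition 1 gives $\nu_{q_0,r}=0$, so $q_0\in\mathcal Q_n$ and hence $\theta_0\in C_n$. Every $q\in\mathcal Q_n\cup\{\hat q\}$ has $I_n(q)\le2\delta_n$, and therefore $\sup_r\|\nu_{q,r}\|_*\le3\delta_n$. For such $q$,
$$|\hat{\mathbb E}_n[qY]-\theta_0|\le\delta_n+\Omega(3\delta_n).$$
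This proves the first display of the theorem.

For $q\in L_2(Z)$, define the unobserved imbalance
$$\mu_{q,r}(A)=\mathbb E[r(X)\{q(Z)-q_0(Z)\}\mathbf 1_A(D)].$$
Proposition 1 and Assumption 2 give
$$\mathcal F\nu_{q,r}=\kappa\,\mathcal F\mu_{q,r},\qquad \mathbb E[qY]-\theta_0=\sum_k\int f_k\,d\mu_{q,r_k}. \tag{5}$$

**Part 1.** Suppose the claim fails. Then there are $q_l\in\mathcal Q$ with $\sup_r\|\nu_{q_l,r}\|_*\to0$ and $|\mathbb E[q_lY]-\theta_0|\ge c>0$. A subsequence converges weakly in $L_2(Z)$ to some $q$. For every $r$, the measure $\nu_{q,r}$ vanishes on all half-lines, so it is zero. By (5) and continuity of Fourier transforms, $\mu_{q,r}=0$. Hence $\mathbb E[qY]=\theta_0$, which contradicts weak convergence.

**Part 2.** Write $f-f(-\infty)$ as the difference of its positive and negative variation functions. Their upper level sets are half-lines, so the layer-cake formula gives $|\int f\,d\mu|\le\|f\|_{\rm BV}\|\mu\|_{\rm KS}$. By (5), it suffices to bound $\|\mu\|_{\rm KS}$ for $\mu=\mu_{q,r}$ when $\nu=\nu_{q,r}$ has $\|\nu\|_*\le x$.

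Let $\chi$ equal 1 on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. Define $k$ and $k_\eta$ by $\mathcal Fk=\chi$ and $\mathcal Fk_\eta=\chi/\kappa$. Cauchy–Schwarz and Plancherel give
$$\|g\|_1\lesssim\|\mathcal Fg\|_2+\|(\mathcal Fg)'\|_2 .$$
Centering $\eta$ only translates $k_\eta$, and after centering $|\kappa'|\le\operatorname{Var}(\eta)^{1/2}$. Thus $k$ is integrable and $\|k_\eta\|_1\le C_\eta$. Since $\mu*k=\nu*k_\eta$, we obtain $\|\mu*k\|_{\rm KS}\le C_\eta x$.

For the remainder, let $\lambda$ be any finite signed measure with $\mathcal F\lambda(\omega)/\omega$ integrable. Lévy's inversion formula and the Riemann–Lebesgue lemma give
$$\lambda((u,\infty))=\frac1{2\pi}\int e^{-i\omega u}\,\frac{\mathcal F\lambda(\omega)}{i\omega}\,d\omega. \tag{6}$$
This holds first when $u$ is not an atom, and then for all $u$ by right-continuity. Apply it to $\lambda=\mu-\mu*k$, whose transform is $(1-\chi)\mathcal F\mu$. Whenever the right side below is finite,
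$$\|\mu-\mu*k\|_{\rm KS}\le\frac1\pi\int_1^\infty\frac{|\mathcal F\mu(\omega)|}{\omega}\,d\omega\le\frac1{2\pi}\sum_{j\ge1}\frac1j\int_j^{j+1}|\mathcal F\mu(\sqrt s)|\,ds .$$
Conditioning on $(X,Z)$ bounds the $j$th integral by $2\tau_j$. Equation (5) bounds it by $x\ell_j/\kappa_j$. This proves (4). □

### B.3 Proof of Theorem 2(1)

Let $\eta'$ be an independent copy of $\eta$. Assumption 3 gives
$$\mathbb E[1-\cos\omega(\eta-\eta')]=1-|\kappa(\omega)|^2\le\sigma^2\omega^2 .$$
Fatou's lemma then gives $\operatorname{Var}(\eta)\le\sigma^2$. So $C_\eta$ is bounded uniformly over the class.

Take $x=3\delta_n\lesssim n^{-1/2}$ and $J=\lfloor(2/T)\log(1/y_n)\rfloor\asymp\log n$. For $1\le j\le J$, the prescribed constants satisfy $x\ell_j\lesssim y_n(1+J-j)$ in both cases. Also $1/j\le(1+J-j)/J$. Therefore
$$\sum_{j\le J}\frac{x\ell_j}{j\kappa_j}\lesssim\frac{y_ne^{\sigma^2J/2}}{J}\sum_{l\ge0}(1+l)^2e^{-\sigma^2l/2}\lesssim\frac{y_n^\rho}{J},$$
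because $e^{\sigma^2J/2}\le y_n^{-(1-\rho)}$. Similarly,
$$\sum_{j>J}\frac{\tau_j}{j}\lesssim\frac{e^{-v(J+1)/2}}{J}\le\frac{y_n^\rho}{J}.$$
All constants are uniform in $T\in[T_0,T_1]$. Since $n^{-1/2}\lesssim r_n$, Theorem 1 completes the proof. □

## C Proofs of the Lower Bounds

Write $N_s$ for the law $\mathcal N(0,s)$, and $\langle f,g\rangle=\int fg$. We use the densities
$$p_1(s)=\frac{2(s-\sin s)}{\pi s^3},\qquad p_\Lambda(s)=\frac{p_1(s/\Lambda)}{\Lambda},\qquad \mathcal Fp_\Lambda(\omega)=(1-\Lambda|\omega|)_+^2 .$$
The explicit formula shows that $p_1(s)\asymp(1+s^2)^{-1}$ and $|p_1'|\lesssim p_1$. So $\log p_\Lambda$ is Lipschitz with constant $O(1/\Lambda)$. Recall that $M$ has compact support and total mass zero. Uniformly in $\Lambda\ge1$ and $0\le s\le T_1$, it follows that
$$p_\Lambda*N_s\asymp p_\Lambda,\qquad|M*p_\Lambda*N_s|\lesssim p_\Lambda/\Lambda. \tag{7}$$

### C.1 Proof of Theorem 2(2)

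**Step 1: Frequencies.** Let $\Lambda=\sqrt{\log n}$ and $T_K=2\log(1/y_n)/K^2$. If $T_0<T_1$, let $\mathcal K$ be the set of positive integers $K$ with $T_K\in[T_0,T_1]$. Then $|\mathcal K|\asymp\sqrt{\log n}$. If $T_0=T_1$, let $\mathcal K$ consist of the single real $K>0$ with $T_K=T_0$. In both cases $K\asymp\Lambda$.

For a small constant $\gamma>0$, define $e_K(s)=\gamma p_\Lambda(s)\cos Ks$. Its Fourier transform is supported on
$$B_K=\{\omega:\ \big||\omega|-K\big|\le1/\Lambda\}.$$
For large $n$, these sets are disjoint from one another and from $[-1/\Lambda,1/\Lambda]$. Since $K/\Lambda$ is bounded,
$$e^{-T_K\omega^2/2}\asymp y_n\quad\text{on }B_K. \tag{8}$$

**Step 2: Treatment and instruments.** Label the four instrument values by $Z=(Z_1,Z_2)\in\{-1,1\}^2$. Let $p^K=p_\Lambda*N_{T_1-T_K}$. For $b\in\{-1,1\}$ and $K\in\mathcal K$, give $(S,Z_1,Z_2)$ the density
$$\tfrac14\Big[p^K(s)+\frac{z_1}{c_0}(M*p^K)(s)+(z_2-bz_1)e_K(s)\Big].$$
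By (7), this is nonnegative for small $\gamma$ and large $n$. The instrument is uniform, and $S$ has density $p^K$.

Set $D=S+V$ with an independent $V\sim N_{\rho T_K}$, and let $\eta\sim N_{(1-\rho)T_K}$. Assumption 3 holds.

Let $q_0(Z)=c_0(Z_1+bZ_2)$, which extends to a member of $\mathcal Q$. The measure $A\mapsto\mathbb E[q_0(Z)\mathbf 1_A(S)]$ has density $M*p^K$, because the terms in $e_K$ cancel. So (3) holds for $S$. Averaging over $V$ as in Proposition 1 shows that it holds for $D$.

**Step 3: Structural function and outcome.** Let $f^{\rm hi}=e_K/(\gamma K)$ and $f^{\rm lo}=M*p_\Lambda$. Both have bounded BV norm. By Plancherel and (8),
$$H:=\langle f^{\rm hi},e_K*N_{\rho T_K}\rangle\asymp\frac{\gamma y_n^\rho}{K\Lambda}\asymp\gamma r_n .$$
The entire function $\mathcal FM$ vanishes to finite order at zero. Plancherel therefore gives, for some constant $C$,
$$H':=\langle f^{\rm lo},M*p^K*N_{\rho T_K}\rangle\gtrsim\Lambda^{-C}.$$
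Let $\Delta=c_1r_n$, and define
$$f_0=\frac{\Delta}{c_0H}f^{\rm hi}+\frac{b\Delta}{H'}\big\{f^{\rm lo}-\mathbb E[f^{\rm lo}(D)]\big\}.$$
The second term tends to zero in BV norm. Once $\gamma$ is fixed, a small $c_1$ therefore ensures $\|f_0\|_{\rm BV}\le L$.

Disjointness of the Fourier supports gives
$$\mathbb E[f_0(D)]=0,\qquad\mathbb E[Z_1f_0(D)]=\frac{b\Delta}{c_0}-\frac{b\Delta}{c_0}=0,\qquad\mathbb E[Z_2f_0(D)]=\frac{\Delta}{c_0}.$$
The joint density has no $z_1z_2$ term, so $\mathbb E[f_0(D)\mid Z]=Z_2\Delta/c_0$. Let $Y\in\{-1,1\}$ have this mean given all the other variables. We obtain a model $P_{b,K}$ in the class, with
$$\theta_0=\mathbb E[q_0(Z)Y]=b\Delta .$$

**Step 4: The observed laws.** Let $\bar p=p_\Lambda*N_{T_1}$ and $\bar e_K=e_K*N_{T_K}$. Under $P_{b,K}$, the density of $(W,Z)$ is
$$\tfrac14\Big[\bar p(w)+\frac{z_1}{c_0}(M*\bar p)(w)+(z_2-bz_1)\bar e_K(w)\Big].$$
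The law of $Y$ given $(W,Z)$ depends on neither $b$ nor $K$. Let $P_0$ be the observed law obtained by deleting the last term.

Fix $b$, and write $dP_{b,K}/dP_0=1+\zeta_K$. For real numbers $(x_K)$, let $g=\sum_Kx_K\bar e_K$. By (7) and Plancherel,
$$\mathbb E_0\Big(\sum_Kx_K\zeta_K\Big)^2\lesssim\Lambda\int\Big(1+\frac{w^2}{\Lambda^2}\Big)g(w)^2dw\asymp\Lambda\int\Big(|\mathcal Fg|^2+\frac{|(\mathcal Fg)'|^2}{\Lambda^2}\Big)d\omega .$$
By (8), $|\mathcal F\bar e_K|\lesssim\gamma y_n$ and $|(\mathcal F\bar e_K)'|\lesssim\gamma y_n\Lambda$. The sets $B_K$ are disjoint and have measure $4/\Lambda$. So the last display is at most $C_2\gamma^2y_n^2\sum_Kx_K^2$, with $C_2$ independent of $\gamma$. The matrix $\Gamma_{KK'}=\mathbb E_0[\zeta_K\zeta_{K'}]$ therefore satisfies
$$n\|\Gamma\|_{\rm op}\le\lambda_n:=C_2\gamma^2ny_n^2 .$$

**Step 5: Mixing.** Let $\bar P_b$ be the average over $K\in\mathcal K$ of the $n$-sample observed laws. Then
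$$\chi^2(\bar P_b,P_0^n)=\frac1{|\mathcal K|^2}\sum_{K,K'}\big\{(1+\Gamma_{KK'})^n-1\big\}\le\frac{e^{\lambda_n}}{|\mathcal K|^2}\sum_{K,K'}n|\Gamma_{KK'}|\le\frac{\lambda_ne^{\lambda_n}}{\sqrt{|\mathcal K|}} .$$
The last step uses that each row of $n\Gamma$ has Euclidean norm at most $\lambda_n$.

Choose $\gamma$ so that $C_2\gamma^2\le1/200$. If $T_0=T_1$, the bound is below $1/100$. If $T_0<T_1$, it tends to zero, since $e^{\lambda_n}\le(\log n)^{1/200}$ and $\sqrt{|\mathcal K|}\asymp(\log n)^{1/4}$. In both cases, the total variation distance between $\bar P_1$ and $\bar P_{-1}$ is at most $1/10$ for large $n$.

Any estimator thus errs by at least $\Delta$ with probability at least $0.45$ under some $P_{b,K}$. Under $\bar P_1$, an interval with uniform coverage $1-a$ contains both $\Delta$ and $-\Delta$ with probability at least $1-2a-1/10\ge0.4$. □

### C.2 Proof of Theorem 3

Write $S=Z+U$, $v=\rho T$ and $g_0(z)=\mathbb E_*[Y\mid Z=z]$. We construct a nearby model with the same reduced form and a different average response.

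**Step 1: A low-frequency direction.** Let $p_D$ be the density of $D$. The function $p_1*p_D$ has integral one. The function $p_1*M*p_D$ has integral zero, and its Fourier transform is not identically zero. The two are therefore linearly independent. So some linear combination $f_1$ of two translates of $p_1$ satisfies
$$\mathbb E_*[f_1(D)]=0,\qquad\mathbb E_*[m(f_1;D)]=1 .$$
Let $g_1(z)=\mathbb E_*[f_1(D)\mid Z=z]=(f_1*p_C*N_v)(z)$. Then
$$|g_1|\lesssim p_C,\qquad \mathbb E_*[g_1(Z)]=0,\qquad \mathbb E_*[q_*(Z)g_1(Z)]=1.$$
Both $f_1$ and $g_1$ have Fourier support in $[-1,1]$.

**Step 2: The first stage.** Let $K=3+\sqrt{(\log n)/T}$. For a small constant $\gamma>0$, define
$$e(z)=\gamma K^{-1}p_1(z)^2\sin Kz,\qquad u=e*p_C .$$
Their Fourier transforms are supported on $\big||\omega|-K\big|\le2$, which is disjoint from $[-1,1]$.

Define $P_n$ by keeping the laws of $Z$, $V$ and $\eta$, and giving $S$ the conditional density
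$$p_C(s-z)-g_1(z)u(s)\quad\text{given }Z=z.$$
This integrates to one. It is nonnegative for small $\gamma$, because
$$|g_1(z)u(s)|\lesssim\gamma p_C(z)p_C(s)\lesssim\gamma p_C(s-z).$$
The marginal density $p_S$ is unchanged, since $\mathbb E_*[g_1(Z)]=0$. With $D=S+V$, Assumption 3 still holds.

Let $q=q_*+e/p_C$. We have $\|e/p_C\|_{\rm BV}\lesssim\gamma$, so $q\in\mathcal Q$ for small $\gamma$. Also $\mathbb E[qg_1]=1+\langle e,g_1\rangle=1$. Under $P_n$, the measure $A\mapsto\mathbb E[q(Z)\mathbf 1_A(S)]$ therefore has density $M*p_S+u-u=M*p_S$. Hence $q$ is a debiasing weight under $P_n$.

**Step 3: The structural function.** Let $\Delta=\langle f_0,u*N_v\rangle$, and take $f_0+\Delta f_1$ as the structural function. Since $\langle f_1,u*N_v\rangle=0$, its conditional mean given $Z$ under $P_n$ is
$$g_0+\Delta g_1-\Delta g_1=g_0 .$$
The law of $D$ is unchanged, so the average response increases by $\Delta$. Since $|\Delta|\le\|e\|_1\to0$, Assumption 2 holds for large $n$.

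Let $\Phi=\mathcal F(p_1^2)$, which is nonnegative and supported on $[-2,2]$. By (6),
$$\Delta=\frac{\gamma}{4\pi K}\int_{K-2}^{K+2}\Phi(\omega-K)\,e^{-\omega-v\omega^2/2}\,\frac{d\omega}{\omega}\ \ge\ n^{-\rho/2}e^{-C\sqrt{\log n}} .$$

**Step 4: The observed laws.** Let $\bar u=u*N_T$. By Plancherel,
$$\epsilon_n^2:=\int(1+w^2)\bar u(w)^2dw\lesssim K^2e^{-T(K-2)^2}=o(1/n).$$
Under $P_*$, the density of $W$ given $Z=z$ is $(p_C*N_T)(w-z)\gtrsim p_C(w)p_C(z)$. Under $P_n$, it is reduced by $g_1(z)\bar u(w)$. The $\chi^2$ divergence between the two laws of $(W,Z)$ is therefore $O(\epsilon_n^2)$.

Let $\psi(w,z)=\mathbb E_*[Y\mid W=w,Z=z]$. Under $P_n$, let $Y\in\{-1,1\}$ have mean
$$\psi(W,Z)+g_1(Z)\int\psi(w,Z)\bar u(w)\,dw$$
given all the other variables. Then $\mathbb E[Y\mid Z]=g_0(Z)$, so (1) holds.

The correction term is uniformly $O(\epsilon_n)$ by Cauchy–Schwarz, and $|\psi|\le1/2$. Hence the $\chi^2$ divergence between the two laws of $(Y,W,Z)$ is also $O(\epsilon_n^2)=o(1/n)$. The total variation distance between the $n$-sample laws tends to zero.

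Both models lie in $\mathcal P(\rho,T,T)$. With $P_*$-probability at least $1-2a-o(1)$, the interval $\tilde C_n$ therefore contains both average responses, which differ by $\Delta$. □
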